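# MILEAGE Revisited: Tight Generalization Bounds for Multiple Instance Learning with Global Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The MILEAGE classifier of Zhang, He, Si and Lawrence mixes the largest instance score of a bag with the score of a global feature vector. Its published guarantee bounds the error by the training hinge loss plus a term of order $n^{-1/2}$. That guarantee cannot give fast rates, does not cover the weights used at prediction time, and is false for large bags. This paper replaces it with a bound that is optimal, up to an absolute constant, simultaneously in the sample size, training loss, norm, bag size, mixing weight and confidence. The new bound keeps the coefficient one on the training loss, covers weights computed from the learned classifier, and holds for arbitrarily dependent examples. An aggregation method is also given. It removes the remaining logarithms of the sample size and the loss, and attains the minimax rate.

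## 1. Introduction

In *Multiple Instance Learning (MIL)*, labels are attached to bags of instances. MILEAGE (Zhang et al., 2013) supplements the instances $x_1,\dots,x_q$ of a bag $X$ with a global vector $x_0$, and classifies by the sign of

$$f(w,X)=\lambda\max_{1\le j\le q}w^Tx_j+(1-\lambda)\,w^Tx_0 .\tag{1}$$

The main guarantee of that paper is its Theorem 4. Take $\|w\|\le B$, features in the unit ball and a constant $\lambda$. The theorem then asserts that, with probability $1-\kappa$, the error exceeds the training hinge loss by at most $2B/\sqrt n+3\sqrt{\ln(2/\kappa)/(2n)}$.

Three difficulties remain. First, the remainder does not shrink when the training loss is small. This would persist even with an exact estimate of the Rademacher complexity. Second, the weights are treated as fixed, although the deployed classifier computes $\lambda$ from $w$ through the positive ratio of the bag. Third, the bag size is missing from the bound, and Section 4.2 shows that it cannot be omitted.

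This paper resolves all three. Let bags have at most $r$ instances, and let $\hat H$ be the training hinge loss with each term clipped at one. For features in the unit ball and $1\le B^2\le n$, the main result is

$$\mathrm{err}\le \hat H+C\sqrt{\hat H\,\frac{B^2\big(\lambda^2\ln r+\ln\frac e{\hat H}\big)+\ln\frac1\kappa}{n}}+C\,\frac{B^2\big(\lambda^2\ln r+\ln\frac{en}{B^2}\big)+\ln\frac1\kappa}{n}.\tag{2}$$

Every term is shown to be necessary. No independence is required. With $\lambda^2$ replaced by one and a suitable notion of margin, (2) also holds for self-tuned weights.

The proof has two main steps. A multilevel expansion gives a PAC-Bayes inequality for a flattened version of the smoothed loss, which avoids the usual factor $\ln n$ under the square root. A comparison of margin bands then converts the resulting counting bounds into a hinge bound with coefficient one.

## 2. Methodology

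### 2.1. Problem Statement and Notation

An example is $Z=(X,Y)$ with $Y\in\{-1,1\}$. Every bag has at most $r$ instances, and all its vectors lie in the ball of radius $R$ in $\mathbb R^d$. The letter $C$ denotes absolute constants, which may change between lines. The vector $g$ is standard Gaussian, and $[t]_a^b$ is $t$ clipped to $[a,b]$.

The examples $Z_1,\dots,Z_n$ may have any joint law. Let $\hat P$ be their empirical measure. Let $P_i$ be the conditional law of $Z_i$ given its predecessors, and put $\bar P=\frac1n\sum_iP_i$. For i.i.d. data, $\bar P$ is the data distribution. Given a measurable score $f$, define

$$m_w(Z)=Yf(w,X),\qquad \mathrm{err}(w)=\bar P(m_w\le0),\qquad \hat H(w)=\frac1n\sum_{i=1}^n[1-m_w(Z_i)]_0^1 .$$

Thus $\hat H$ is at most the average hinge loss, and at most the fraction of margins below one.

The upper bounds use only the following property.

**Condition (A).** For every bag $X$ there is a seminorm $\|\cdot\|_X$ such that, for all $w,w',v$,

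$$|f(w,X)-f(w',X)|\le\|w-w'\|_X,\qquad \|v\|_X\le R\|v\|,\qquad \mathbb E\|g\|_X\le\omega .$$

**Given weights.** Suppose each bag carries a weight $\lambda_X\in[0,\lambda]$, computed for instance from the bag or from earlier examples. Use (1) with this weight. Then (A) holds with

$$\|v\|_X=\lambda_X\max_{j\ge1}|v^Tx_j|+(1-\lambda_X)|v^Tx_0|,\qquad \omega=R\big(1+\lambda\sqrt{2\ln 2r}\big).$$

**Self-tuned weights.** At prediction time MILEAGE uses (1) with $\lambda=1/(1+e^{\mu(2\rho-1)})$. Here $\mu\ge0$ is a parameter and $\rho$ is the estimated positive ratio, taken to be the fraction of instances with $w^Tx_j>0$. This output is discontinuous in $w$, and its hinge loss does not control the error (Section 4.2). The margin is therefore measured by robustness, in the spirit of (Wei & Ma, 2020).

Let $z=(w^Tx_0,\dots,w^Tx_q)$, and let $S$ be the set of score vectors that the rule labels positive. Put

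$$f^\circ(w,X)=\min\{1,\mathrm{dist}_\infty(z,S^c)\}-\min\{1,\mathrm{dist}_\infty(z,S)\}.\tag{3}$$

Every mistake of the rule has $Yf^\circ\le0$. The right side of (3) is 1-Lipschitz in $z$ for the sup norm, because a segment from $S$ to $S^c$ meets the boundary of $S$. Hence $f^\circ$ satisfies (A) with

$$\|v\|_X=\max_{j\ge0}|v^Tx_j|,\qquad \omega=R\sqrt{2\ln(2r+2)}.$$

The same holds for any measurable rule based on $z$. For a constant weight, $f^\circ=[f]_{-1}^1$, so the two definitions give the same $\mathrm{err}$ and $\hat H$.

### 2.2. Method

Let $\psi$ equal $0$ on $[0,\frac14]$, $\sin^2(\pi(s-\frac14))$ on $[\frac14,\frac34]$, and $1$ on $[\frac34,1]$. Then $0\le\psi'\le\pi$, the derivative $\psi'$ is 20-Lipschitz, and $\psi(1-s)=1-\psi(s)$.

A PAC-Bayes argument controls a smoothed loss $s_Q(Z)=\int h(v,Z)\,dQ(v)$, where $h$ takes values in $[0,1]$. Smoothing an indicator leaves a small error even far from the margin. Making that error negligible is what normally costs $\ln n$. Applying $\psi$ removes the error exactly, but $\psi(s_Q)$ is not linear in $Q$. The following expansion restores linearity on product spaces.

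Let $\varphi$ be $\psi$ or the identity. Put $\Delta_0(v_1,Z)=\varphi(h(v_1,Z))$. For $k\ge1$ and $\mathbf v=(v_1,\dots,v_{2^k})$, put

$$\Delta_k(\mathbf v,Z)=\varphi\Big(\frac{a+a'}2\Big)-\frac{\varphi(a)+\varphi(a')}2,$$

where $a$ and $a'$ are the averages of $h(v_j,Z)$ over the two halves of $\mathbf v$. Write $\mathbb E_Q$ for expectation over $\mathbf v\sim Q^{\otimes2^k}$.

**Lemma 1:** For every $Q$ and $Z$,
$$\varphi(s_Q)=\sum_{k\ge0}\mathbb E_Q\Delta_k,\qquad \mathbb E_Q\Delta_k^2\le200\cdot4^{-k}s_Q .$$

**Proof:** See Supplement A. □

Level $k$ multiplies the Kullback–Leibler divergence by $2^k$ but divides the variance by $4^k$. Both effects are summable with the rates $\eta_k=2^{3k/2}\eta/800$, where $\eta>0$:

$$\sum_{k\ge0}200\cdot4^{-k}\eta_k\le\eta,\qquad \sum_{k\ge0}\frac{2^k}{\eta_k}\le\frac{3200}\eta .\tag{4}$$

### 2.3. Multilevel Aggregation

The expansion also gives a learner, shown in Table 1. It runs the Prod update of (Cesa-Bianchi et al., 2007) at every level and adds the predictions. The series in step 2 converges because $|p_{k,i}|\le1/(2\eta_k)$.

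| Step | Action |
|---|---|
| Input | $V=\max\{1,B^2\omega^2\}$, $K=25600V$, $\sigma=1/(4\omega)$, $\Pi=\mathcal N(0,\sigma^2I)$. Build $\Delta_k$ from $\psi$ and $h(v,X)=(1+[f(v,X)]_{-1}^1)/2$. Start epoch $j=0$. |
| 1 | Set $\eta=2^{-j-2}$ and $W_k\equiv1$ for all $k$. Let $\tilde\Delta_k$ be $\Delta_k$ clipped to $[-1/(2\eta_k),1/(2\eta_k)]$. |
| 2 | On the next bag $X_i$, let $p_{k,i}$ be the mean of $\tilde\Delta_k(\cdot,X_i)$ under the law proportional to $W_k\,d\Pi^{\otimes2^k}$. Put $p_i=\sum_kp_{k,i}$. |
| 3 | Predict $+1$ with probability $[(p_i-\eta)/(1-2\eta)]_0^1$, and $-1$ otherwise. |
| 4 | Receive $Y_i$, and let $e_i$ be the probability of having predicted $-Y_i$. If $e_i>0$, multiply each $W_k$ by $1+\eta_kY_i\tilde\Delta_k(\cdot,X_i)$. |
| 5 | If the $e_i$ of this epoch sum to at least $4^jK$, increase $j$ by one and go to step 1. Otherwise go to step 2. |

*Table 1. Multilevel aggregation.*

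## 3. Discussions and Theoretical Analysis

In (Sabato & Tishby, 2012), margin-based MIL is shown to depend only polylogarithmically on the bag size. Sup-norm covering arguments (Lei et al., 2019; Mustafa et al., 2021), applied to (1), give a remainder of order $BR/\sqrt n$ times logarithms of $nr$. Gaussian PAC-Bayes smoothing (Langford & Shawe-Taylor, 2002; McAllester, 2003) adapts to a small loss, but on bags its complexity term is $B^2R^2\ln(nr)$. Under the square root of (2), $\ln(nr)$ is reduced to $\lambda^2\ln r+\ln(e/\hat H)$.

In (Larsen & Schalburg, 2025), the closest earlier work, the tight bound is proved for halfspaces with i.i.d. data. It matches the lower bound of (Grønlund et al., 2020). Their proof uses rotational invariance to express a rounding probability as a function of the margin alone, which is not possible for bags. The case $\lambda=0$ of (2) contains their theorem. It also replaces their count of margin errors by the smaller quantity $\hat H$, and drops independence.

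In (Alon et al., 2026), uniform convergence at a fixed fat-shattering scale is proved without extra logarithms. In (Zou, 2026), the optimal agnostic rate is obtained for partial concept classes. Both are $n^{-1/2}$ rates for i.i.d. data. Optimal small-loss rates are known for VC classes (Mathiasen et al., 2026) and Littlestone classes (Filmus et al., 2023). Theorem 2 below has the same shape, with $B^2\omega^2$ as the dimension and the clipped hinge loss as the benchmark.

Several ingredients are borrowed. Product posteriors were used for nonlinear losses in (Germain et al., 2006), through a Taylor series, which cannot represent a function with flat pieces such as $\psi$. The $\Delta_k$ are the antithetic differences of multilevel Monte Carlo (Giles, 2015; Blanchet & Glynn, 2015). The supermartingale behind Lemma 2 is a variant of that of (Bercu & Touati, 2008), which was used for PAC-Bayes bounds in (Haddouche & Guedj, 2023). Table 1 draws on online chaining (Gaillard & Gerchinovitz, 2015) and on the use of randomization to exploit a surrogate gap (van der Hoeven, 2020).

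In the next two lemmas, $(P,P')$ is either $(\bar P,\hat P)$ or $(\hat P,\bar P)$, and $P[\cdot]$ denotes integration.

**Lemma 2:** Fix $h$, $\varphi$, a prior $\Pi$, $\eta>0$ and $\kappa\in(0,1)$. With probability at least $1-\kappa$, every $Q$ satisfies

$$P[\varphi(s_Q)]-P'[\varphi(s_Q)]\le\eta\big(P[s_Q]+P'[s_Q]\big)+C\,\frac{\mathrm{KL}(Q\|\Pi)+\ln(2/\kappa)}{\eta n}.$$

**Proof:** See Supplement A. □

For $x\in(0,1]$, write

$$b=\max\{1,B^2R^2\},\qquad D(x)=B^2\omega^2+b\ln\frac ex,\qquad \Gamma(x)=\frac{D(x)+\ln(1/\kappa)}n .$$

**Lemma 3:** Assume (A). Fix an interval $I$, numbers $\theta,x,\eta\in(0,1]$ and $\kappa\in(0,1)$. Let $I_\theta=I+[-\theta,\theta]$. With probability at least $1-\kappa$, every $\|w\|\le B$ satisfies

$$P(m_w\in I)\le(1+\eta)P'(m_w\in I_\theta)+\eta x+C\,\frac{D(x)/\theta^2+\ln(1/\kappa)}{\eta n}.$$

**Proof:** See Supplement A. □

**Theorem 1 (main result):** Assume (A) and $n\ge b$, and fix $\kappa\in(0,1)$. Define
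$$G(x)=\sqrt{x\,\Gamma(x)}+\Gamma(b/n),\qquad G(0)=\Gamma(b/n).$$
For any joint law of the examples, with probability at least $1-\kappa$, every $\|w\|\le B$ satisfies
$$\mathrm{err}(w)\le\hat H(w)+C\,G\big(\hat H(w)\big).$$

**Proof:** Let $x_*=\Gamma(b/n)$, so that $x_*\ge b/n$. The claim is trivial if $x_*>1$. Otherwise fix $x\in\{1,\frac12,\frac14,\dots\}$ with $x\ge x_*$. Since $\Gamma$ decreases, $\Gamma(x)\le x_*\le x$. Hence $\eta=\sqrt{\Gamma(x)/x}$ is at most one, and $\Gamma(x)/\eta=\eta x$.

Apply Lemma 3 with the parameters below. The last row is used for every integer $l\ge0$ with $\theta_l=2^l\eta<\frac15$.

| $(P,P')$ | $I$ | $\theta$ | level | rate | failure probability |
|---|---|---|---|---|---|
| $(\bar P,\hat P)$ | $(-\infty,0]$ | $1/5$ | $x$ | $\eta$ | $\kappa x/8$ |
| $(\bar P,\hat P)$ | $(-\infty,2/5]$ | $1/5$ | $x$ | $\eta$ | $\kappa x/8$ |
| $(\hat P,\bar P)$ | $(\theta_l,1/5]$ | $\theta_l$ | $4^{-l}x$ | $1$ | $2^{-l}\kappa x/8$ |

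Summed over all $x$ and $l$, the failure probabilities are at most $\kappa$. Assume that no failure occurs. Because $b\ge1$, both $D(4^{-l}x)$ and $\ln(2^{l+3}/(\kappa x))$ are at most $C(1+l)\,n\Gamma(x)$.

Take $\|w\|\le B$ with $\hat H(w)\le x$. Put
$$F(u)=\bar P(m_w\le u),\qquad \hat F(u)=\hat P(m_w\le u),\qquad A=F(\tfrac25)-F(0).$$
Then $\hat H(w)=\int_0^1\hat F(u)\,du$, so $\hat F(\frac35)\le\frac52x$. The first two rows give

$$\hat F(\tfrac15)\ge F(0)-C\eta x,\qquad \hat F(\tfrac35)\ge F(0)+A-C\eta x.\tag{5}$$

In the third row, $I_\theta\subseteq(0,\frac25]$ and $\Gamma(x)/\theta_l^2=4^{-l}x$. Therefore

$$\hat F(\tfrac15)-\hat F(\theta_l)\le2A+C(1+l)4^{-l}x .$$

This bounds $\hat F(\frac15)-\hat F(u)$ for $u\in[\theta_l,2\theta_l)\cap[0,\frac15]$. For $u<\eta$, use the bound $\frac52x$. Integration gives

$$\int_0^{1/5}\big(\hat F(\tfrac15)-\hat F(u)\big)\,du\le\tfrac25A+\tfrac52\eta x+C\eta x\sum_{l\ge0}(1+l)2^{-l}\le\tfrac25A+C\eta x.\tag{6}$$

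By monotonicity of $\hat F$, (5) and (6),

$$\begin{aligned}\hat H(w)&\ge\tfrac35\hat F(\tfrac15)-\int_0^{1/5}\big(\hat F(\tfrac15)-\hat F(u)\big)\,du+\tfrac25\hat F(\tfrac35)\\&\ge\tfrac35F(0)-\tfrac25A+\tfrac25\big(F(0)+A\big)-C\eta x\\&=\mathrm{err}(w)-C\sqrt{x\Gamma(x)}.\end{aligned}$$

Finally, for arbitrary $\|w\|\le B$, let $y=\max\{\hat H(w),x_*\}$ and take the smallest dyadic $x\ge y$. Then $x\Gamma(x)\le2y\Gamma(y)$. Since $\Gamma(x_*)\le x_*$, we have $\sqrt{y\Gamma(y)}\le G(\hat H(w))$ for both possible values of $y$. □

Substituting the values of $\omega$ from Section 2.1 gives (2) and its self-tuned version. For features in the unit ball, the local representation thus costs only a constant factor while $\lambda^2\ln r\le\ln\big(e/\max\{\hat H,B^2/n\}\big)$. Beyond that point the bag size determines the complexity term.

The norm need not be fixed in advance. Apply the theorem with $B=2^j/R$ and failure probability $2^{-j-1}\kappa$. The extra cost is absorbed by $b=4^j$, so $B$ may be replaced by $\max\{\|w\|,1/R\}$.

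The next result shows that a different learner avoids the terms $\ln(e/\hat H)$ and $\ln(en/b)$.

**Theorem 2:** Assume (A), and let $V=\max\{1,B^2\omega^2\}$.

(a) On every sequence of examples, and for every $\|w\|\le B$, the expected number of mistakes of Table 1 satisfies
$$\sum_{i=1}^ne_i\le n\hat H(w)+C\sqrt{V\,n\hat H(w)}+CV .$$

(b) For i.i.d. data, let $H^*=\min_{\|w\|\le B}\mathbb E[1-m_w(Z)]_0^1$. Let $\hat h$ be the randomized classifier that applies the predictor of a uniformly chosen round. With probability at least $1-\kappa$, its misclassification probability satisfies
$$\mathrm{err}(\hat h)\le H^*+C\sqrt{H^*\,\frac{V+\ln(1/\kappa)}n}+C\,\frac{V+\ln(1/\kappa)}n .$$

**Proof:** See Supplement B. □

**Theorem 3:** There are absolute constants $c,c'>0$ with the following property. Let $R=1$ and $B\ge8$, and let the dimension be large enough. Use either a constant weight with $\lambda=0$ or $\lambda B\ge4$, or the self-tuned score (3). Let $\kappa\le c$ and $n\ge(V+\ln(1/\kappa))/c$. The data are i.i.d.

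(a) For every $L\in[0,1]$ there is a distribution under which, with probability at least $\kappa$, some $\|w\|\le B$ has
$$\hat H(w)\le L\qquad\text{and}\qquad\mathrm{err}(w)\ge\hat H(w)+c'G(L).$$

(b) For every $L\in[0,\frac12]$ and every learner, there is a distribution with $H^*\le L$ under which, with probability at least $\kappa$, the learner's possibly randomized output $\hat h$ has
$$\mathrm{err}(\hat h)\ge H^*+c'\sqrt{L\,\frac{V+\ln(1/\kappa)}n}+c'\,\frac{V+\ln(1/\kappa)}n .$$

**Proof:** See Supplement C. □

The function $G$ is increasing. Theorems 1 and 3(a) therefore show that the worst generalization gap among classifiers with training loss at most $L$ is $\Theta(G(L))$. Theorems 2(b) and 3(b) determine the minimax excess error.

## 4. Synthetic Constructions

### 4.1. Shattered Bags

Call a labeling of some bags *realized* if some $\|w\|\le B$ has margin at least one on all of them. The binary coding below follows the idea of Theorem 7 in (Sabato & Tishby, 2012).

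**Lemma 4:** Take $R$, $B$ and the score as in Theorem 3.

(i) There is a set of $\Theta(V)$ bags, at least two in number, on which every labeling is realized.

(ii) There are arbitrarily large sets of bags on which every labeling with at most $\lfloor B^2/10\rfloor$ negative labels is realized.

**Proof:** All vectors $\mathbf e$ below are orthonormal, and each global vector is the mean of the instances of its bag. For the self-tuned rule, put $\lambda=\frac12$ in the formulas. In all cases $V=\Theta(B^2(1+\lambda^2\ln r))$.

A one-instance bag with $Yw^Tx_1\ge1$ has margin at least one under either score. Hence $\lfloor B^2\rfloor$ bags $\{\mathbf e_j\}$ are shattered by the vectors $\sum_j\pm\mathbf e_j$. For (ii), use the bags $\{(\mathbf e_0+\mathbf e_j)/\sqrt2\}$. The vector $\sqrt2\,\mathbf e_0-2\sqrt2\sum_{j\in J}\mathbf e_j$ gives score $-1$ on $J$ and $+1$ elsewhere. Its squared norm is $2+8|J|\le B^2$.

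It remains to prove (i) for $r\ge2$ and $\lambda B\ge4$. Let $t=\lfloor\log_2r\rfloor+1$ and $k=\lfloor\lambda^2B^2/10\rfloor\ge1$. For $a\le k$ and $j\le t$, bag $(a,j)$ consists of the $2^{t-1}\le r$ vectors
$$(\mathbf e_0+\mathbf e_{a,s})/\sqrt2,\qquad s\in\{-1,1\}^t,\ s_j=1 .$$
Given labels $s(a)_j$, take
$$w=\frac{2\sqrt2}\lambda\sum_{a\le k}\mathbf e_{a,s(a)}-\sqrt2\,\mathbf e_0,\qquad \|w\|^2=\frac{8k}{\lambda^2}+2\le B^2 .$$

In a negative bag all scores equal $-1$. In a positive bag one instance has score $2/\lambda-1$, the other instances have score $-1$, and the global score is at least $-1$. So (1) has margin at least one on every bag.

For the self-tuned rule, perturb every score by less than one. In a negative bag all scores stay negative. A positive bag keeps exactly one positive instance, so its weight $\lambda'$ is at least $\frac12$. Its output exceeds $2\lambda'-2(1-\lambda')\ge0$. Hence (3) has margin one.

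In both cases $kt$ bags are shattered, and $\max\{\lfloor B^2\rfloor,kt\}=\Theta(V)$. □

### 4.2. Two Counterexamples

**The bag size cannot be omitted.** Take $\lambda=1$, $B=4$ and $r=4^n$. The construction above shatters $2n+1$ bags of unit vectors. Draw these bags uniformly and label them all $+1$. For every sample, some $w$ has output at least $1$ on the observed bags and $-1$ on the others. Its hinge loss is zero and its error exceeds $\frac12$. Theorem 4 of (Zhang et al., 2013) would bound this error by $8/\sqrt n+3\sqrt{\ln(2/\kappa)/(2n)}$, which is impossible for large $n$.

**The raw self-tuned output is not a valid margin.** Let $\mu>0$. Give bag $j$ the instances $\mathbf e_0,\mathbf e_j$ and the global vector $-e^{-\mu/2}\mathbf e_0$. Take $w=t\mathbf e_0+\varepsilon\sum_j\pm\mathbf e_j$ with $\varepsilon>0$ small. The $j$-th sign decides whether $\rho=\frac12$ or $\rho=1$. The corresponding outputs are
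$$\frac{t(1-e^{-\mu/2})}2>0\qquad\text{and}\qquad\frac{t(1-e^{\mu/2})}{1+e^\mu}<0 .$$
Thus arbitrarily many two-instance bags are shattered with zero hinge loss, at a norm depending only on $\mu$. Some modification such as (3) is unavoidable.

## 5. Conclusions

This paper determines the worst-case generalization gap of MILEAGE up to an absolute constant, for both constant and self-tuned weights. The upper bound allows dependent examples and interpolates between the separable and the noisy case. Aggregation attains the smaller minimax rate.

The results have limits. The constants are not optimized, and the bounds use uniform values of $R$ and $r$ rather than per-bag averages. The lower bounds do not cover $0<\lambda B<4$. The learner of Table 1 is randomized, and no efficient implementation is claimed.

## Supplemental Materials

### A. Proofs of Lemmas 1–3

Two standard facts are used. The first is the Donsker–Varadhan inequality: for bounded $U$,
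$$\int U\,dQ\le\mathrm{KL}(Q\|\Pi)+\ln\int e^U\,d\Pi .\tag{7}$$
The second is Gaussian concentration, which under (A) gives $\Pr(\|g\|_X>\omega+R\sqrt{2u})\le e^{-u}$ for $u\ge0$.

**Proof of Lemma 1.** Write $s=s_Q(Z)$. The sum $\sum_{k\le j}\mathbb E_Q\Delta_k$ telescopes to the expectation of $\varphi$ at the average of $2^j$ independent copies of $h$. By the law of large numbers, this tends to $\varphi(s)$.

For $k=0$, we have $\mathbb E_Q\Delta_0^2\le\pi^2\mathbb E_Qh^2\le\pi^2s$. For $k\ge1$, the Lipschitz bound on $\varphi'$ gives $|\Delta_k|\le\frac52(a-a')^2$. The difference $a-a'$ is the average of $N=2^{k-1}$ independent copies of a symmetric variable $\xi\in[-1,1]$ with $\mathbb E\xi^2\le2s$. Hence
$$\mathbb E(a-a')^4\le\frac{N\,\mathbb E\xi^4+3N^2(\mathbb E\xi^2)^2}{N^4}\le\frac{4\,\mathbb E\xi^2}{N^2}\le32\cdot4^{-k}s .$$
Multiplying by $25/4$ proves the claim. □

**Proof of Lemma 2.** For all real $t$, we have $e^{t-t^2/2}\le1+t+t^2/2$. Indeed, $\ln(1+t+t^2/2)-t+t^2/2$ vanishes at zero, and its derivative $t(1+t/2+t^2/2)/(1+t+t^2/2)$ has the sign of $t$.

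Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_{i-1}$. For bounded adapted $U_i$, it follows that $\mathbb E_ie^{U_i-U_i^2/2}\le\exp(\mathbb E_iU_i+\mathbb E_iU_i^2/2)$. Iterating,
$$\mathbb E\exp\sum_{i=1}^n\Big(U_i-\mathbb E_iU_i-\tfrac12U_i^2-\tfrac12\mathbb E_iU_i^2\Big)\le1.\tag{8}$$

For fixed $k$ and $\mathbf v$, take $U_i=\pm\eta_k\Delta_k(\mathbf v,Z_i)$, with the plus sign when $P=\hat P$. Integrate (8) over $\mathbf v\sim\Pi^{\otimes2^k}$, and apply Markov's inequality with failure probability $2^{-k-1}\kappa$. Then apply (7) to $Q^{\otimes2^k}$, and use Lemma 1. With probability at least $1-\kappa$, for all $k$ and $Q$,
$$(P-P')[\mathbb E_Q\Delta_k]\le100\cdot4^{-k}\eta_k\,(P+P')[s_Q]+\frac{2^k\,\mathrm{KL}(Q\|\Pi)+\ln(2^{k+1}/\kappa)}{\eta_kn}.$$

The series in Lemma 1 converges uniformly in $Z$, since $|\mathbb E_Q\Delta_k|\le15\cdot2^{-k}$. Sum over $k$, using (4) and $\ln(2^{k+1}/\kappa)\le2^k\ln(2/\kappa)$. □

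**Proof of Lemma 3.** Put
$$h(v,Z)=\mathbf 1\{m_v(Z)\in I_{\theta/2}\},\qquad \sigma=\frac{\theta}{2\big(\omega+R\sqrt{2\ln(4/x)}\big)} .$$
Take $\Pi=\mathcal N(0,\sigma^2I)$ and $Q=\mathcal N(w,\sigma^2I)$. Then $\mathrm{KL}(Q\|\Pi)\le B^2/(2\sigma^2)\le CD(x)/\theta^2$.

For each $Z$, Gaussian concentration gives $Q(|m_v-m_w|>\theta/2)\le x/4$. So $s_Q\ge\frac34$ when $m_w\in I$, and $s_Q\le x/4$ when $m_w\notin I_\theta$. Consequently
$$\mathbf 1\{m_w\in I\}\le\psi(s_Q)\le\mathbf 1\{m_w\in I_\theta\},\qquad s_Q\le\mathbf 1\{m_w\in I_\theta\}+x.\tag{9}$$

Let $\gamma=(D(x)/\theta^2+\ln(1/\kappa))/n$, and note that $D(x)\ge1$. Use Lemma 2 twice, each time with failure probability $\kappa/2$. With the identity and rate $\frac12$, it gives $P[s_Q]\le3P'[s_Q]+C\gamma$. With $\psi$ and rate $\eta/4$, it then gives
$$P[\psi(s_Q)]\le P'[\psi(s_Q)]+\eta P'[s_Q]+C\gamma/\eta .$$
Inserting (9) completes the proof. □

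### B. Proof of Theorem 2

**The comparator.** Fix $\|w\|\le B$ and let $Q=\mathcal N(w,\sigma^2I)$, so that $\mathrm{KL}(Q\|\Pi)\le8V$. Write $s_i=s_Q(X_i)$. Put $t_i=1-s_i$ if $Y_i=1$, and $t_i=s_i$ otherwise. Let $\ell_i^*=\psi(t_i)$ and $m=m_w(Z_i)$. By (A) and $\sigma\omega=\frac14$,
$$t_i\le\frac{1-[m]_{-1}^1}2+\frac18 .$$

On $[\frac18,\frac58]$ we have $\psi(t)\le2t-\frac14$. This is clear for $t\le\frac14$. It follows from convexity on $[\frac14,\frac12]$, and from $\psi(t)\le\frac12+\pi(t-\frac12)$ on $[\frac12,\frac58]$. Applying it at $t=\frac58-\frac12\min\{m,1\}$ when $m\ge0$, and using $\psi\le1$ when $m<0$, gives
$$\ell_i^*\le[1-m_w(Z_i)]_0^1.\tag{10}$$

**One epoch.** Let $\mathcal U$ be the set of rounds of the epoch with $e_i>0$. By the definition of $p_{k,i}$, the final weights satisfy
$$\ln\int W_k\,d\Pi^{\otimes2^k}=\sum_{i\in\mathcal U}\ln(1+\eta_kY_ip_{k,i})\le\eta_k\sum_{i\in\mathcal U}Y_ip_{k,i}.$$

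For real $t$ and $\tilde t=[t]_{-1/2}^{1/2}$, we have $\ln(1+\tilde t)\ge\tilde t-\tilde t^{\,2}\ge t-t^2$. So by (7) and Lemma 1, the same logarithm is at least
$$\sum_{i\in\mathcal U}\Big(\eta_kY_i\,\mathbb E_Q\Delta_k(\cdot,X_i)-200\cdot4^{-k}\eta_k^2\Big)-2^k\cdot8V .$$
Divide by $\eta_k$, sum over $k$ and use (4):
$$\sum_{i\in\mathcal U}Y_i\big(\psi(s_i)-p_i\big)\le\eta|\mathcal U|+K/\eta.\tag{11}$$

Put $\ell_i=1-p_i$ if $Y_i=1$, and $\ell_i=p_i$ otherwise. The summand in (11) equals $\ell_i-\ell_i^*$. Also $e_i=[(\ell_i-\eta)/(1-2\eta)]_0^1$, so $\ell_i\ge\eta+(1-2\eta)e_i$ on $\mathcal U$. The terms $\eta|\mathcal U|$ cancel, which leaves
$$(1-2\eta)M_j\le L_j+K/\eta ,$$
where $M_j$ and $L_j$ are the sums of $e_i$ and $\ell_i^*$ over epoch $j$.

**All epochs.** Since $M_j\le4^jK+1\le2\cdot4^jK$ and $\eta=2^{-j-2}$, we get $M_j-L_j\le5\cdot2^jK$. Let $J$ be the last epoch and $M=\sum_ie_i$. If $J\ge1$, then $M\ge4^{J-1}K$. So in all cases $2^JK\le K+2\sqrt{KM}$. By (10),
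$$M\le n\hat H(w)+10K+20\sqrt{KM}.$$
Solving this quadratic inequality proves (a).

**Part (b).** Fix $\eta\in(0,1]$. Let $\xi_i\in[0,1]$ be adapted, and let $(\Sigma,\Sigma')$ be either ordering of $\sum_i\xi_i$ and $\sum_i\mathbb E_i\xi_i$. By (8) with $U_i=\pm\eta\xi_i$, with probability at least $1-\kappa/2$,
$$\Sigma-\Sigma'\le\tfrac\eta2(\Sigma+\Sigma')+\ln(2/\kappa)/\eta .$$
This implies $\Sigma\le(1+2\eta)\Sigma'+2\ln(2/\kappa)/\eta$.

Use this once to bound $n\,\mathrm{err}(\hat h)=\sum_i\mathbb E_ie_i$ in terms of $M$. Use it again to bound $n\hat H(w^*)$ in terms of $nH^*$, where $w^*$ attains $H^*$. Part (a) gives $M\le(1+\eta)n\hat H(w^*)+CV/\eta$. Together,
$$\mathrm{err}(\hat h)\le(1+C\eta)H^*+C\,\frac{V+\ln(1/\kappa)}{\eta n}.$$
The deterministic choice $\eta=\min\{1,\sqrt{(V+\ln(1/\kappa))/(nH^*)}\}$ proves (b). □

### C. Proof of Theorem 3

The arguments follow the classical patterns of (Devroye & Lugosi, 1995) and (Grønlund et al., 2020). Write $T(u)=\max\{\sqrt{Lu/n},\,u/n\}$.

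**Part (a).** Since $G(1)\le G(c)/\sqrt c$, it suffices to treat $L\le c$. We use the following bound of (Klein & Young, 2015). If $p,\delta\in(0,\frac12]$ and $\delta^2np\ge3$, then
$$\Pr\big(\mathrm{Bin}(n,p)\le(1-\delta)np\big)\ge e^{-9\delta^2np}.$$

Take bags numbered $0,\dots,N$ on which every labeling with at most $k$ negative labels is realized. Let $u\ge3$ and $p=\max\{L/k,4u/n\}$, and suppose $Np\le\frac12$. Give mass $p$ to each of bags $1,\dots,N$, and the remaining mass to bag $0$. All true labels are $+1$.

Call a bag $j\ge1$ *light* according to the following rule.

- If $L/k\ge4u/n$, put $\delta=\sqrt{u/(np)}\le\frac12$. The bag is light if it is drawn at most $(1-\delta)np$ times.
- Otherwise the bag is light if it is never drawn. This has probability $(1-p)^n\ge e^{-8u}$.

In both cases each bag is light with probability at least $e^{-9u}$. If $k$ bags are light, realize the labeling that is negative exactly on them. This $w$ has $\hat H(w)\le L$. Its gap $\mathrm{err}(w)-\hat H(w)$ is at least $kp\delta=\sqrt{Lku/n}$ in the first case, and equals $4ku/n$ in the second. Either way, the gap is at least $T(ku)$.

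The indicators of being light are pairwise nonpositively correlated, because raising one count stochastically lowers another. So the variance of the number of light bags is at most its mean. If $Ne^{-9u}\ge2k$, Cantelli's inequality gives at least $k$ light bags with probability at least $\frac13$.

Three choices of parameters are used. In each, $u\ge3$ and $Np\le\frac12$ hold once $c$ is small enough.

1. Take $N=k=1$ and $u=\frac19\ln(1/\kappa)$. The gap is at least $T(u)$ with probability at least $\kappa$.

2. Take the $N+1=\Theta(V)$ bags of Lemma 4(i), with $u=3$ and $k=\lfloor e^{-27}N/2\rfloor$. If $k\ge1$, then $Np\le\max\{4e^{27}L,12N/n\}$, and the gap is $\Omega(T(V))$. If $k=0$, then $V\le C$, and the first choice already gives this gap.

3. Use Lemma 4(ii) with $k=\lfloor B^2/10\rfloor$. Put $y=\max\{L,k/n\}\le c$, $u=\frac1{20}\ln(1/y)$ and $N=\lceil2ke^{9u}\rceil$. Then $Np\le12u\,y^{11/20}$, and the gap is at least $T(ku)$.

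In the third choice $k=\Theta(b)$, and
$$\sqrt{\frac{Lb\ln(e/L)}n}+\frac bn\ln\frac{en}b\le C\,T(ku).\tag{12}$$
Indeed, if $L\ge k/n$, then $u=\Theta(\ln(e/L))$ and $\ln(n/k)\le\ln(1/L)+\sqrt{Ln/k}$. If $L<k/n$, then $u=\Theta(\ln(en/k))$ and $L\ln(e/L)\le(k/n)\ln(en/k)$.

Finally, $G(L)$ is at most a constant times the sum of $T(V)$, $T(\ln(1/\kappa))$ and the left side of (12). The best of the three choices proves (a).

**Part (b).** Take shattered bags numbered $0,\dots,N$ and $u>0$ with $Nu\le n/2$. Put $p=\max\{L/N,u/n\}$ and $\delta=\sqrt{u/(np)}\le1$. For $s\in\{-1,1\}^N$, give bag $j\ge1$ mass $p$, and give it the label $s_j$ with probability $(1+\delta)/2$. Bag $0$ has the remaining mass and label $+1$.

The Bayes labeling is realized, so $H^*=Np(1-\delta)/2\le L$. Let $q_j$ be the probability that $\hat h$ predicts $-s_j$ on bag $j$. Then
$$\mathrm{err}(\hat h)-H^*\ge p\delta\sum_{j=1}^Nq_j,\qquad Np\delta=T(Nu).$$

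Two sample laws that differ only in $s_j$ have Hellinger affinity
$$\big(1-p+p\sqrt{1-\delta^2}\big)^n\ge(1-u/n)^n\ge e^{-2u}.$$
By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. So for uniform $s$, the event $q_j\ge\frac12$ has probability at least $\beta=e^{-4u}/4$.

First take $N=1$ and $u=\frac14\ln\frac1{4\kappa}$, so that $\beta=\kappa$. The excess error is at least $T(u)/2$ with probability at least $\kappa$.

Next take $N=\Theta(V)$ and $u=1$. The fraction of indices with $q_j\ge\frac12$ has mean at least $\beta$. It is therefore at least $\beta/2$ with probability at least $\beta/2\ge\kappa$. On that event the excess error is at least $\beta T(N)/4$.

In each case some fixed $s$ attains the stated probability. The larger of the two bounds proves (b). □
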